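\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{On nonparametric identification of ARCH and GARCH models with stationary liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider ARCH and GARCH models whose squared volatility contains an unobserved stationary liquidity, independent of the innovations. We prove that the law of the returns determines the coefficients, the law of the innovations and the whole law of the liquidity term. No moment, mixing or covariance condition is put on the liquidity. The result holds among the models with a positive first ARCH coefficient and unbounded innovations satisfying a regularity condition. For ARCH models, a density that is continuous and positive at zero is enough. For GARCH models with coprime lag polynomials and a positive first GARCH coefficient, we require a suitable analytic continuation of the density. Counterexamples show that regularity cannot be omitted in either case. For returns with finite variance, we construct estimators that are consistent on any prescribed $\sigma$-compact family of such coefficients and innovation laws.
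\end{abstract}

\section{Introduction}

There are two classical explanations for the clustering of large returns. In the ARCH and GARCH models of Engle \cite{En} and Bollerslev \cite{Bol}, a large return raises the later volatility. In the other explanation, the volatility follows an outside factor such as the trading activity. How much of the clustering is due to each source has been debated at least since \cite{LL}.

Both sources are present in the model
$$X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+l_1L_{t-1},$$
where the \emph{liquidity} $L$ is not observed. It was studied in \cite{BTT} for squared fractional Gaussian noise, and by Ilmonen, Torres, Tudor, Viitasaari and Voutilainen \cite{ITTVV} for a general stationary $L$. The estimators of \cite{ITTVV} are consistent under moment and covariance conditions, but they take the autocovariance of the hidden process as known. This leaves open whether the returns alone can separate the feedback from the liquidity when neither the law of $L$ nor the law of $\epsilon$ is given.

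Related results need more information. The intercept is constant in \cite{BHK}, driven by an observed covariate in \cite{HK}, and a smooth function of time in \cite{Tr}. The deconvolution method of \cite{ESZ} uses a known law of the innovations. The closest result for an unknown law is due to Gassiat, Le Corff and Leh\'ericy \cite{GLL}. They identify a signal and an additive noise when the two are independent and the signal has suitably dependent components with tails lighter than Gaussian. This does not cover $\log X_t^2=\log\sigma_t^2+\log\epsilon_t^2$. Here the signal depends on the past noise, and for unbounded innovations its tail is at least exponential.

Our main result, Theorem \ref{theo:main}, answers the question for models of unknown order. Among the \emph{regular} models of Definition \ref{def:regular}, the law of $X$ determines the ARCH and GARCH coefficients, the law of $\epsilon_0$ and the law of the process $\alpha_0+l_1L$. Regularity places no restriction on the liquidity, which may be non-ergodic and have no moments. Besides $\alpha_1>0$, we ask that $\epsilon_0$ is unbounded. In the ARCH case we add regular variation of its law at zero. In the GARCH case we add $\beta_1>0$, coprime lag polynomials, and an analytic continuation of the density up to a certain imaginary point. Without these conditions on the law of $\epsilon_0$, one process may be compatible with a whole interval of values of $\alpha_1$ (Proposition \ref{prop:counter}).

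The proof rests on two observations. Whatever the liquidity is, a run of large innovations makes the feedback term dominate it, and such a run is only polynomially unlikely. If the next innovation almost cancels the feedback term, then its exact size affects the following variance but tells almost nothing about the liquidity. The cancelling value is zero for ARCH models and imaginary for GARCH models. Rescaling around it yields an equation between Stieltjes transforms which forces the two innovation laws to agree.

Section \ref{sec:model} introduces the model and proves the identification theorem. In Section \ref{sec:estimation} we deduce that, in the finite variance case, a minimum distance estimator is consistent on any prescribed $\sigma$-compact set of regular parameters. We do not obtain a rate of convergence. Examples and counterexamples close the paper.

\section{The model}
\label{sec:model}

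For $t\in\mathbb{Z}$ we set
\begin{equation}
\label{garch}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=B_{t-1}+\sum_{i=1}^q\alpha_iX_{t-i}^2+\sum_{j=1}^p\beta_j\sigma_{t-j}^2,
\end{equation}
where $B_t=\alpha_0+l_1L_t$ is non-negative and $\p(B_0>0)>0$. The coefficients are non-negative, $\alpha_1,\alpha_q>0$, $\sum_j\beta_j<1$, and $\beta_p>0$ if $p\geq1$. The innovations satisfy $\e(\epsilon_0)=0$ and $\e(\epsilon_0^2)=1$.

By a \emph{model} we mean a strictly stationary process $(B,\epsilon,\sigma)$ satisfying \eqref{garch} such that $\epsilon_{t+1}$ is independent of the $\sigma$-field $\F_t$ generated by the whole process $B$ and by $(\epsilon_s,\sigma_{s+1})_{s\leq t}$. In particular, $\epsilon$ is i.i.d.\ and independent of $B$. The model of \cite{ITTVV} is the case $p=0$, $q=1$. We write
$$\alpha(z)=\sum_{i=1}^q\alpha_iz^i,\qquad \beta(z)=\sum_{j=1}^p\beta_jz^j,$$
and we call $\vartheta=(\alpha(\cdot),\beta(\cdot),\text{law of }\epsilon_0)$ the \emph{parameter}. Define non-negative summable weights by
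$$\sum_{j\geq0}\psi_jz^j=\frac{\alpha(z)}{\alpha_1z(1-\beta(z))},\qquad \sum_{j\geq0}\chi_jz^j=\frac{1}{\alpha_1(1-\beta(z))}.$$
Then $\psi_0=1$ and $\psi_1=\beta_1+\alpha_2/\alpha_1$, where absent coefficients are zero. Let us denote
$$Y_t=X_t^2,\quad A_t=\alpha_1\epsilon_t^2,\quad H_t=\sum_{j\geq0}\psi_jY_{t-j},\quad C_t=\sum_{j\geq0}\chi_jB_{t-j}.$$
If the lagged variances in \eqref{garch} are eliminated one after another, the remainder tends to zero in probability by stationarity. Hence $\sigma_{t+1}^2=\alpha_1(H_t+C_t)$, and
\begin{equation}
\label{recursion}
Y_{t+1}=A_{t+1}(H_t+C_t),\qquad H_{t+1}=Y_{t+1}+D_t,\qquad C_{t+1}\geq\beta_1C_t,
\end{equation}
where $D_t=\sum_{j\geq0}\psi_{j+1}Y_{t-j}$. Every $C_s$ is $\F_t$-measurable, also for $s>t$.

\begin{defi}
\label{def:regular}
A parameter, or a model with this parameter, is regular if $\epsilon_0$ is unbounded and one of the following conditions holds.
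\begin{itemize}
\item[(R1)] We have $p=0$, and $x\mapsto\p(0<\epsilon_0^2\leq x)$ is regularly varying at zero with a positive index.
\item[(R2)] We have $\beta_1>0$, and $\alpha(z)$ and $1-\beta(z)$ are coprime. Put $z_*=i\sqrt{\psi_1/\alpha_1}$. For some $\rho>|z_*|$ and $K>0$, the law of $|\epsilon_0|$ has a density $f$ on $(0,\rho)$ such that
\begin{itemize}
\item[(a)] $f$ extends continuously to $\mathcal{Q}=\{0<|z|<\rho,\ 0\leq\arg z<\pi/2\}$ and is holomorphic in its interior,
\item[(b)] $|zf(z)|\leq K(\pi/2-\arg z)^{-K}$ on $\mathcal{Q}$,
\item[(c)] $f$ extends continuously to a neighbourhood of $z_*$ in $\overline{\mathcal{Q}}$, and $f(z_*)\neq0$.
\end{itemize}
\end{itemize}
\end{defi}

For $p=q=1$, the point $z_*$ is a root of $\alpha_1z^2+\beta_1$. Examples are given in Subsection \ref{examples}.

The following lemma replaces all tail assumptions on the liquidity. The event used in its proof is the one behind the power tails of Kesten \cite{Ke} and Goldie \cite{Go}.

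\begin{lemma}
\label{lemma:run}
Consider a regular model and let $\delta>0$. There are $c,\kappa>0$ such that for $0<x\leq1$
\begin{equation}
\label{run1}
\p\left(H_0>0,\ C_0+C_1\leq xH_0,\ |D_0-\psi_1H_0|\leq\delta H_0\right)\geq cx^\kappa.
\end{equation}
Under (R1) they can be chosen so that also
\begin{equation}
\label{run2}
\p\left(H_0>0,\ C_0+C_1+D_0\leq xH_0\right)\geq cx^\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Choose $h,\eta>0$ with $\p(Y_0\geq h)\geq2\eta$. The variable
$$\Sigma_n=C_0+\dots+C_q+\sum_{j\geq n}(\psi_j+\psi_{j+1})Y_{-j}$$
is $\F_{-n}$-measurable and at most $\Sigma_0<\infty$. Thus there is $M$ with $\p(\Sigma_n>M)\leq\eta$ for all $n$. For $\lambda\geq2$, the event
$$\mathcal{E}_n=\{Y_{-n}\geq h,\ \Sigma_n\leq M,\ A_{-n+1}\geq\lambda,\dots,A_0\geq\lambda\}$$
has probability at least $\eta\,\p(A_0\geq\lambda)^n>0$. Since $Y_{t+1}\geq A_{t+1}Y_t$, on $\mathcal{E}_n$ we have $Y_0\geq\lambda^nh$ and $Y_{-j}\leq\lambda^{-j}Y_0$ for $0\leq j\leq n$. Consequently,
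$$\frac{C_0+\dots+C_q}{Y_0}\leq\frac{M}{h\lambda^n},\qquad
\left|\frac{H_0}{Y_0}-1\right|+\left|\frac{D_0}{Y_0}-\psi_1\right|\leq\frac{2\sup_j\psi_j}{\lambda-1}+\frac{M}{h\lambda^n}.$$
Taking $\lambda$ and $n_0\geq q$ large, and $n=n_0+\lceil\log_\lambda(1/x)\rceil$, gives \eqref{run1}.

Under (R1) we have $\psi_{q-1}>0$ and $\psi_j=0$ for $j\geq q$. Intersect $\mathcal{E}_n$ with the independent event $\{A_1\leq x,\dots,A_{q-1}\leq x\}$. By regular variation, its probability is at least a constant times a power of $x$. On the intersection, \eqref{recursion} shows that $Y_1,\dots,Y_{q-1}$ are $O(xY_0)$, with a deterministic constant. Hence so is $C_{q-1}+C_q+D_{q-1}$, while $H_{q-1}\geq\psi_{q-1}Y_0$. A shift of time and a rescaling of $x$ give \eqref{run2}.
\end{proof}

\subsection{Identification of the lag structure}

In the rest of this section we consider two regular models, of possibly different orders, in which $X$ has the same law. Objects of the second model carry a prime. Since $H_t$ and $H_t'$ are functions of $X$, both are defined and finite in both models.

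We will repeatedly use \emph{boundary uniqueness}: a holomorphic function on a domain that extends continuously by zero to a segment of the boundary vanishes identically. This follows from the Schwarz reflection principle.

Put $T=\min(H_0,H_0')$, and let $\e_0$ and $\e_0'$ denote integration over $\{T>0\}$ in the two models. On this event set
$$V=\frac{H_0+C_0}{T}\geq1,\qquad V'=\frac{H_0'+C_0'}{T}\geq1,$$
and define
$$R(r)=\frac{\e_0(V^{-r})}{\e_0'(V'^{-r})},\qquad r>0.$$
We first remove the innovations by cross-multiplying transforms, as in \cite{Ko} and \cite{GLL}.

\begin{lemma}
\label{lemma:mellin}
For every $r>0$ and every non-negative function $\phi$ of $(X_s)_{s\leq0}$,
\begin{equation}
\label{mellin}
\e_0(\phi V^{-r})=R(r)\,\e_0'(\phi V'^{-r}).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\phi$ is bounded. As $Y_1/T=A_1V$, we have for real $\tau$
\begin{equation}
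\label{factor}
\e_0\left(\phi\,(Y_1/T)^{-i\tau};Y_1>0\right)=\e\left(A_1^{-i\tau};A_1>0\right)\e_0(\phi V^{-i\tau}).
\end{equation}
The left side is the same in both models, and the first factor on the right is non-zero for small $\tau$. Comparing $\phi$ with the constant $1$, we obtain
$$\e_0(\phi V^{-z})\,\e_0'(V'^{-z})=\e_0'(\phi V'^{-z})\,\e_0(V^{-z})$$
on a segment of the imaginary axis. Both sides are continuous for $\mathrm{Re}\,z\geq0$ and holomorphic for $\mathrm{Re}\,z>0$, because $V,V'\geq1$. By boundary uniqueness we may take $z=r$.
\end{proof}

\begin{lemma}
\label{lemma:lags}
We have $\psi_j=\psi_j'$ for all $j$.
\end{lemma}

\begin{proof}
Condition on $\F_{-1}$ with $\sigma_0>0$. Then $V\to1$ as $|\epsilon_0|\to\infty$. Since $\epsilon_0$ is unbounded, the essential infimum of $V$ is $1$. The same holds for $V'$, and so $R(r)^{1/r}\to1$ as $r\to\infty$.

Suppose that $k\geq1$ is the first index at which the weights differ, say $\Delta=\psi_k'-\psi_k>0$. In the first model, condition on $\F_{-k-1}$ and on $\epsilon_{-k+1},\dots,\epsilon_0$. With positive probability these innovations and $\sigma_{-k}$ are non-zero. Then $Y_{-k+1},\dots,Y_0$ are affine functions of $Y_{-k}$ with positive slopes. Hence $H_0$ and $H_0'$ are affine in $Y_{-k}$, with slopes $h>0$ and $h+\Delta$. As $|\epsilon_{-k}|\to\infty$, we get $H_0'/H_0\to1+\Delta/h$ and $V\to1$.

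It follows that for some $\delta>0$ the event $\mathcal{E}=\{H_0'\geq(1+\delta)H_0>0\}$ has positive probability, and $V$ has essential infimum $1$ on it. In the second model, $V'\geq1+\delta$ on $\mathcal{E}$. Let $\phi$ be the indicator of $\mathcal{E}$, take $r$th roots in \eqref{mellin} and let $r\to\infty$. This gives the contradiction $1\leq(1+\delta)^{-1}$.
\end{proof}

Thus $H=H'$, $D=D'$ and $T=H_0$. Under (R1) only finitely many weights are non-zero, whereas under (R2) we have $\psi_j\geq\beta_1^j>0$. Hence both models satisfy (R1), or both satisfy (R2).

\subsection{Identification of the model}

Our aim is to show that $R$ is constant. On $\{H_0>0\}$ let
$$U=\frac{Y_1}{H_0}=A_1V,\qquad J=\frac{D_0}{H_0},\qquad W=\frac{C_1}{H_0}.$$
The variables $U$ and $J$ are functions of $X$, and $A_1$ is independent of $(J,V,W)$. Moreover, $H_1=H_0(U+J)$. Apply \eqref{mellin}, shifted by one step in time, to the function that equals $\varphi(U,J)(U+J)^{-r}$ on $\{H_0>0,U>0\}$ and zero elsewhere. We obtain
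\begin{equation}
\label{twostep}
\e_0\left(\varphi(U,J)(U+J+W)^{-r}\right)=R(r)\,\e_0'\left(\varphi(U,J)(U+J+W')^{-r}\right)
\end{equation}
for all $\varphi\geq0$ with $\varphi(0,\cdot)=0$.

We will rescale \eqref{twostep} near $U+J+W=0$. The next lemma collects the tools for this. Its first part is a simple form of the selection of P\'olya peaks, see \cite{BGT}.

\begin{lemma}
\label{lemma:peaks}
\begin{itemize}
\item[(i)] Let $\Pi$ be bounded and non-decreasing on $(0,\infty)$, with $\Pi(x)\geq cx^{\kappa-1}$ on $(0,1]$ for some $c>0$ and $\kappa>1$. Then there are $x_n\to0$ such that $\Pi(tx_n)\leq2t^\kappa\Pi(x_n)$ for all $t\geq1$.
\item[(ii)] Let $\pi_n,\pi_n'$ be complex measures on $[0,\infty)$ with non-negative real parts. Assume that
$$\mathrm{Re}\,(\pi_n+\pi_n')([0,1])\geq\tfrac12,\qquad (|\pi_n|+|\pi_n'|)([0,t])\leq3t^\kappa\quad(t\geq1).$$
Then, along a subsequence, they converge vaguely to limits $\pi,\pi'$ that are not both zero. The integrals of continuous functions of order $O(w^{-r})$, $r>\kappa$, converge as well.
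\item[(iii)] Suppose that for some $r_0\geq\kappa$ these limits satisfy
\begin{equation}
\label{stieltjes}
\int(y+w)^{-r}\pi(dw)=b(r)\int(y+w)^{-r}\pi'(dw),\qquad y>0,\ r>r_0.
\end{equation}
Then $b$ is constant on $(r_0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), choose $x_n\geq1/n$ at which $\Pi(x)x^{-\kappa}$ is at least half of its supremum over $[1/n,\infty)$. This gives the inequality. The supremum is at least $cn$ and $\Pi$ is bounded, so $x_n\to0$.

In (ii), the upper bound gives vague compactness and uniformly small tails of the integrals. To see that $\pi+\pi'\neq0$, integrate a non-negative continuous function with compact support that equals $1$ on $[0,1]$.

For (iii), write $(y+w)^{-r}=\Gamma(r)^{-1}\int_0^\infty t^{r-1}e^{-ty}e^{-tw}dt$ and use the uniqueness of Laplace transforms twice. This gives $\pi=b(r)\pi'$ for every $r>r_0$. Then $\pi'\neq0$, and $b(r)$ cannot depend on $r$.
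\end{proof}

\begin{lemma}
\label{lemma:arch}
Under (R1), $R(r)$ is constant for large $r$.
\end{lemma}

\begin{proof}
Let $F(x)=\p(0<A_1\leq x)$ have index $a$. By dominated convergence,
$$\p(H_0>0,\ 0<U\leq x)=\e_0F(x/V)\sim F(x)\,\e_0(V^{-a}),\qquad x\to0.$$
The left side is the same in both models, so $F'$ also has index $a$. Define
$$\Pi(x)=\e_0\left(F(x/V);J+W\leq x\right)+\e_0'\left(F'(x/V');J+W'\leq x\right).$$
On the event in \eqref{run2} we have $V\leq2$ and $J+W\leq x$. Together with regular variation, this shows that Lemma \ref{lemma:peaks}(i) applies for some $\kappa$. Set
$$\pi_n(dw)=\frac{1}{\Pi(x_n)}\e_0\left(F(x_n/V);\ \frac{J+W}{x_n}\in dw\right),$$
and define $\pi_n'$ in the same way. The sum of these measures gives mass $1$ to $[0,1]$. As $F$ and $F'$ are non-decreasing, it gives mass at most $\Pi(tx_n)/\Pi(x_n)$ to $[0,t]$ for $t\geq1$. Let $\pi,\pi'$ be limits as in Lemma \ref{lemma:peaks}(ii).

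Fix $r>\kappa$ and a continuous $\varphi\geq0$ with compact support in $(0,\infty)$. Let $\omega_x$ be the measure with $\omega_x((0,y])=F(xy)/F(x)$. Integrating first over $A_1$, we find
\begin{equation*}
\begin{split}
&x_n^r\,\e_0\left(\varphi(U/x_n)(U+J+W)^{-r}\right)\\
&\qquad=\e_0\left(F(x_n/V)\int\varphi(y)\Big(y+\frac{J+W}{x_n}\Big)^{-r}\omega_{x_n/V}(dy)\right).
\end{split}
\end{equation*}
As $x\to0$, the measures $\omega_x$ converge vaguely to $ay^{a-1}dy$. The functions $y\mapsto\varphi(y)(1+w)^r(y+w)^{-r}$, $w\geq0$, are uniformly bounded and equicontinuous, and have a common compact support. Hence
$$\sup_{w\geq0}\,(1+w)^r\left|\int\varphi(y)(y+w)^{-r}\left(\omega_x(dy)-ay^{a-1}dy\right)\right|\to0.$$
Since $x_n/V\leq x_n$, this applies uniformly in $V$. We now use \eqref{twostep} with $\varphi(U/x_n)$, multiply by $x_n^r/\Pi(x_n)$ and pass to the limit. The result is
$$\int\varphi(y)y^{a-1}\int(y+w)^{-r}\left(\pi-R(r)\pi'\right)(dw)\,dy=0.$$
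As $\varphi$ is arbitrary, \eqref{stieltjes} holds with $b=R$.
\end{proof}

In the GARCH case, no real value of $\epsilon_1$ makes $U+J$ small. We therefore move $U$ into the complex plane.

\begin{lemma}
\label{lemma:garch}
Under (R2), $R(r)$ is constant for large $r$.
\end{lemma}

\begin{proof}
\textbf{Step 1: analytic continuation.}
Put $g(u)=\frac12\sqrt{u/\alpha_1}\,f(\sqrt{u/\alpha_1})$, and define $g'$ in the same way from the second model. For some $\rho_1>\psi_1$, both functions are continuous on
$$\mathcal{H}=\{0<|u|<\rho_1,\ 0\leq\arg u<\pi\}$$
and holomorphic in its interior. Both are $O((\pi-\arg u)^{-K})$ for some $K$. Given $\F_0$, the variable $U$ has the density $g(u/V)/u$ on $(0,\rho_1)$.

Fix $r>0$. Let $Q_j$ be the conditional law of $(V,W)$ given $H_0>0$ and $J=j$, and set
$$G_j(u)=\int g(u/v)(u+j+w)^{-r}Q_j(dv,dw),$$
with the principal branch of the power. Division by $v\geq1$ maps $\mathcal{H}$ into itself and preserves arguments. Thus the integrand is bounded, locally uniformly in $u\in\mathcal{H}$, and $G_j$ is continuous on $\mathcal{H}$ and holomorphic in its interior. The variable $J$ has the same law in both models. By \eqref{twostep}, for almost every $j$ under this law we have $G_j=R(r)G_j'$ on $(0,\rho_1)$. By boundary uniqueness, the equality holds on $\mathcal{H}$.

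By (c), the numbers $g_*=g(-\psi_1)$ and $g_*'=g'(-\psi_1)$ are non-zero. Choose $\delta>0$ with $3\delta<\min(\psi_1,\rho_1-\psi_1)$ such that $g/g_*$ and $g'/g_*'$ are continuous and within $\frac12$ of $1$ on the half-disc
$$\{|u+\psi_1|\leq3\delta,\ \mathrm{Im}\,u\geq0\}.$$
Let $\mathcal{D}=\{|J-\psi_1|\leq\delta\}$. For $|\xi|<\delta$ with $\mathrm{Im}\,\xi>0$, we put $u=\xi-j$ and integrate over $j$ to get
\begin{equation}
\label{continued}
\e_0\left(g\Big(\frac{\xi-J}{V}\Big)(\xi+W)^{-r};\mathcal{D}\right)=R(r)\,\e_0'\left(g'\Big(\frac{\xi-J}{V'}\Big)(\xi+W')^{-r};\mathcal{D}\right).
\end{equation}
\textbf{Step 2: rescaling.}
By \eqref{run1}, Lemma \ref{lemma:peaks}(i) applies for some $\kappa$ to
$$\Pi(x)=\e_0(1;\mathcal{D},W\leq x)+\e_0'(1;\mathcal{D},W'\leq x).$$
The measures
$$\pi_n(dw)=\frac{1}{\Pi(x_n)}\e_0\left(\frac{g(-J)}{g_*};\ \mathcal{D},\ \frac{W}{x_n}\in dw\right)$$
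and their counterparts $\pi_n'$ satisfy the assumptions of Lemma \ref{lemma:peaks}(ii). Let $\pi,\pi'$ be their limits along a subsequence.

Fix $r>K+\kappa$ and $\zeta$ with $\mathrm{Im}\,\zeta>0$. In \eqref{continued} take $\xi=x_n\zeta$ and multiply by $x_n^r/\Pi(x_n)$. We claim that $g((\xi-J)/V)$ may be replaced by $g(-J)$ with an error that tends to zero. Let $\eta>0$.

On $\{W\leq\eta\}$, the last inequality in \eqref{recursion} gives $1\leq V\leq1+\eta/\beta_1$. By uniform continuity on the half-disc, the two values of $g$ differ by an arbitrarily small amount when $\eta$ is small and $n$ is large. Moreover, $\e_0(|\zeta+W/x_n|^{-r};\mathcal{D})/\Pi(x_n)$ is bounded in $n$ by the choice of $x_n$.

On $\{W>\eta\}$, both values of $g$ are $O(x_n^{-K})$, since $\pi-\arg(\xi-J)\geq x_n\mathrm{Im}\,\zeta/\rho_1$. Also $|\zeta+W/x_n|^{-r}=O(x_n^r)$. This part of the error is $O(x_n^{r-K}/\Pi(x_n))$, which tends to zero. The claim follows, and it holds equally for the second model. In the limit we obtain
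$$g_*\int(\zeta+w)^{-r}\pi(dw)=R(r)\,g_*'\int(\zeta+w)^{-r}\pi'(dw).$$
Letting $\zeta\to y>0$ gives \eqref{stieltjes} with $b=Rg_*'/g_*$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{theo:main}
Consider two regular models \eqref{garch}, of any orders and with any stationary liquidities. If the process $X$ has the same law in both, then they have the same polynomials $\alpha(\cdot)$ and $\beta(\cdot)$, the same law of $\epsilon_0$, and the same law of the process $B=\alpha_0+l_1L$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lemma:arch} and \ref{lemma:garch} and analytic continuation, $\e_0(V^{-z})=b\,\e_0'(V'^{-z})$ for $\mathrm{Re}\,z\geq0$, with a constant $b$. Taking $z=0$ gives $b=1$. By boundary uniqueness, $\e_0(V^{-i\tau})$ is non-zero for a dense set of real $\tau$. As in \eqref{factor},
$$\e_0\left((Y_1/H_0)^{-i\tau};\pm X_1>0\right)=\e\left(A_1^{-i\tau};\pm\epsilon_1>0\right)\e_0(V^{-i\tau}).$$
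Hence the first factor on the right is the same in both models, for both signs and all $\tau$. This means that $\sqrt{\alpha_1}\,\epsilon_1$ and $\sqrt{\alpha_1'}\,\epsilon_1'$ have the same law. Taking second moments gives $\alpha_1=\alpha_1'$, and so the innovations have the same law.

Lemma \ref{lemma:lags} now shows that $\alpha(z)/(1-\beta(z))$ is the same in both models. The fraction is reduced and $\beta(0)=0$, so the polynomials agree.

It remains to recover the liquidity. Suppose that $S\geq0$ and that $A_1$ is independent of a pair $(S,Z)$. For bounded $\phi$,
$$\e\left(\phi(Z)(A_1S)^{i\tau};A_1S>0\right)=\e\left(A_1^{i\tau};A_1>0\right)\e\left(\phi(Z)S^{i\tau};S>0\right).$$
Since $\e(A_1)<\infty$, the function $\e(A_1^z;A_1>0)$ is holomorphic for $0<\mathrm{Re}\,z<1$ and continuous up to the boundary. It is therefore non-zero on a dense subset of the imaginary axis. Thus the law of $(A_1S,Z)$ determines the law of $(S,Z)$ on $\{S>0\}$, and the law of $Z$ determines the rest.

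We apply this to $Y_{t+1}=A_{t+1}(H_t+C_t)$. It shows that the law of
$$\left((Y_s)_{s\leq t+1},C_{t+1},\dots,C_n\right)\quad\text{determines that of}\quad\left((Y_s)_{s\leq t},C_t,\dots,C_n\right).$$
Starting from $t=n$ and going backwards, we obtain all finite-dimensional laws of $C$. Finally, $B_t=\alpha_1(C_t-\sum_j\beta_jC_{t-j})$.
\end{proof}

\begin{rem}
The constants $\alpha_0$ and $l_1$ enter only through $B$, so they need a normalization. With $\e(L_0)=1$ and $l_1>0$, they are determined by the law of $B$ if $L_0$ has essential infimum zero, or if it has a known positive finite variance.
\end{rem}

\begin{rem}
The feedback is essential. If $\sigma_t^2=B_{t-1}$, an i.i.d.\ positive factor can be moved from the innovation to the liquidity without changing $X$. Then even Gaussian innovations cannot be told from a mixture of two centered Gaussian laws. By Theorem \ref{theo:main}, this ambiguity is absent among ARCH models with $\alpha_1>0$.
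\end{rem}

\section{Parameter estimation}
\label{sec:estimation}

In this section we observe $X_1,\dots,X_N$. In the first two subsections we assume
\begin{equation}
\label{finitevar}
\alpha(1)+\beta(1)<1,\qquad \e(B_0)<\infty,
\end{equation}
which is the case of returns with finite variance. For each $(p,q)$, we equip the parameters with convergence of the coefficients and weak convergence of the innovation law. We then take the disjoint union over $(p,q)$. Fix compact sets $\Theta_1\subset\Theta_2\subset\dots$ of regular parameters with $\alpha(1)+\beta(1)<1$.

Let $\mathcal{L}_k$ be the set of all stationary laws on $[0,\infty)^{\mathbb{Z}}$ with mean at most $k$. It is weakly compact by Prokhorov's theorem and Fatou's lemma. We write $P_{\vartheta,\mu}$ for the law of $X$ when the parameter is $\vartheta$ and $B$ has the law $\mu$.

\subsection{Approximation of the empirical law}

Choose functions $\phi_j:\mathbb{R}^j\to[-1,1]$, $j\geq1$, that are $1$-Lipschitz for the $\ell^1$ norm and whose expectations determine the law of a sequence. Suitably scaled sines and cosines of rational linear forms will do. Set
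$$d(P,Q)=\sum_{j\geq1}2^{-j}|P\phi_j-Q\phi_j|,\qquad \hat{P}_N\phi_j=\frac1N\sum_{t=0}^{N-j}\phi_j(X_{t+1},\dots,X_{t+j}).$$

\begin{lemma}
\label{lemma:truncation}
Under \eqref{finitevar}, equation \eqref{garch} has a unique stationary solution. The map $(\vartheta,\mu)\mapsto P_{\vartheta,\mu}$ is continuous on each $\Theta_k\times\mathcal{L}_k$ with respect to $d$.
\end{lemma}

\begin{proof}
Put $m=\max(p,q)$ and $\gamma=(\alpha(1)+\beta(1))^{1/m}$. Define $\Lambda_{t,n}=0$ for $n<0$, $\Lambda_{t,0}=1$ and
$$\Lambda_{t,n}=\sum_{i=1}^m(\alpha_i\epsilon_{t-i}^2+\beta_i)\Lambda_{t-i,n-i},\qquad n\geq1.$$
Then $\Lambda_{t,n}$ depends only on $\epsilon_{t-n},\dots,\epsilon_{t-1}$, and $\e(\Lambda_{t,n})\leq\gamma^n$ by induction. Hence $\sigma_t^2=\sum_{n\geq0}\Lambda_{t,n}B_{t-1-n}$ is a stationary solution. By iteration, any stationary solution differs from the sum of the first $\ell$ terms by at most $\sum_{n=\ell}^{\ell+m-1}\Lambda_{t,n}\sigma_{t-n}^2$. This tends to zero in probability, which proves uniqueness.

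Let $X_t^{(\ell)}$ be the return obtained from the first $\ell$ terms. Since $(\sqrt{a}-\sqrt{b})^2\leq|a-b|$,
\begin{equation}
\label{trunc}
\e\left(X_t-X_t^{(\ell)}\right)^2\leq\e(B_0)\frac{\gamma^\ell}{1-\gamma}.
\end{equation}
This tends to zero uniformly on $\Theta_k\times\mathcal{L}_k$. As $X_t^{(\ell)}$ is a continuous function of the coefficients and of finitely many values of $\epsilon$ and $B$, the continuity follows.
\end{proof}

For a general stationary liquidity, $\hat{P}_N$ may converge arbitrarily slowly. We therefore compare it with a model built from the realized liquidity. Let $\mu_N$ be the law of a uniformly chosen shift of the periodic extension of $(B_0,\dots,B_{N-1})$. It is a random stationary law with mean $N^{-1}\sum_{t=0}^{N-1}B_t$.

\begin{lemma}
\label{lemma:empirical}
If $\vartheta$ is the true parameter, then $\e\,d(\hat{P}_N,P_{\vartheta,\mu_N})=O(N^{-1/2}\log N)$.
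\end{lemma}

\begin{proof}
Replace $X$ by $X^{(\ell)}$ in $\hat{P}_N\phi_j$ and in $P_{\vartheta,\mu_N}\phi_j$. By \eqref{trunc} and Jensen's inequality, the expected error is $O(j\gamma^{\ell/2})$. Now condition on $B$. Terms of the truncated empirical sum that are at least $\ell+j$ steps apart are independent, so its variance is at most $2(\ell+j)/N$. For $\ell\leq t\leq N-j$, the mean of the $t$th term does not change when $B$ is replaced by its periodic extension. Therefore
$$\e\left|\hat{P}_N\phi_j-P_{\vartheta,\mu_N}\phi_j\right|\leq O(j\gamma^{\ell/2})+\sqrt{\frac{2(\ell+j)}{N}}+\frac{2(\ell+j)}{N}.$$
Take $\ell=\lceil\log^2N\rceil$, multiply by $2^{-j}$ and sum over $j$.
\end{proof}

\subsection{Estimation of the model parameters}

We use a variant of the minimum distance method of Wolfowitz \cite{Wo}.

\begin{defi}
For each $k$, fix a dense sequence in $\Theta_k\times\mathcal{L}_k$. Find the smallest $k$ for which the sequence contains a point $(\vartheta,\mu)$ with
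$$d(\hat{P}_N,P_{\vartheta,\mu})<N^{-1/3}.$$
The estimator $(\hat\vartheta_N,\hat\mu_N)$ is the first such point. If there is no such $k$, it takes a fixed value.
\end{defi}

\begin{theorem}
\label{theo:consistency}
Assume that the true parameter $\vartheta$ belongs to $\bigcup_k\Theta_k$, that $\e(B_0)<\infty$, and that almost surely $B$ is not the zero sequence. Then $\hat\vartheta_N\to\vartheta$ in probability. If $B$ is ergodic, then also $\hat\mu_N$ converges weakly to the law of $B$, in probability.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:empirical}, every subsequence has a further subsequence along which $N^{1/3}d(\hat{P}_N,P_{\vartheta,\mu_N})\to0$ almost surely. It suffices to prove almost sure convergence along the latter. By the ergodic theorem, almost surely the averages of $B_t$ have a finite limit and those of $\min(B_t,1)$ have a positive limit. If $B$ is ergodic, then almost surely $\mu_N$ converges to the law of $B$. Fix an outcome with these properties.

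For some $k$ and all large $N$ we have $(\vartheta,\mu_N)\in\Theta_k\times\mathcal{L}_k$. By Lemma \ref{lemma:truncation}, the $k$th dense sequence then contains a point satisfying the required inequality. Thus the estimator eventually lies in the compact set $\Theta_k\times\mathcal{L}_k$, and $d(P_{\hat\vartheta_N,\hat\mu_N},P_{\vartheta,\mu_N})\to0$.

Let $(\vartheta^*,\mu^*,\mu^\circ)$ be a limit point of $(\hat\vartheta_N,\hat\mu_N,\mu_N)$. By continuity, $P_{\vartheta^*,\mu^*}=P_{\vartheta,\mu^\circ}$. The law $\mu^\circ$ is not concentrated on the zero sequence, since it gives $\min(B_0,1)$ a positive mean. Hence neither is $\mu^*$. Theorem \ref{theo:main} yields $\vartheta^*=\vartheta$ and $\mu^*=\mu^\circ$, and both claims follow.
\end{proof}

\begin{rem}
Let $p=0$ and $q=1$, and let $\gamma_X$ be the autocovariance of $X^2$. The Yule--Walker type equation of \cite{ITTVV} states that
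$$\mathrm{Cov}(B_0,B_n)=(1+\alpha_1^2)\gamma_X(n)-\alpha_1\left(\gamma_X(n+1)+\gamma_X(n-1)\right),\qquad n\neq0.$$
Whenever Theorem \ref{theo:consistency} applies and the sample autocovariances are consistent, as they are under the assumptions of \cite{ITTVV}, the right side can be estimated. So at non-zero lags the autocovariance of the liquidity term can be learned from the returns.
\end{rem}

\subsection{Examples}
\label{examples}

\subsubsection{Regular innovations}

An ARCH model is regular whenever $\epsilon_0$ is unbounded and has a density near zero that is continuous and positive at zero. An additional atom at zero is allowed. For the estimator we may use, for instance, all standardized laws with a $k$-Lipschitz density bounded below by $k^{-1}\exp(-|x|^k)$ and with $\e|\epsilon_0|^{2+1/k}\leq k$. For each $k$ they form a compact set.

Conditions (a)--(c) hold for all values of the coefficients when $f(z)$ is proportional to $\exp(-cz^a)$ with $a,c>0$. This covers the Gaussian, Laplace and generalized error laws. They also hold for every variance mixture $\epsilon_0=\sqrt{\tau}\,\mathcal{N}$, where $\mathcal{N}$ is standard Gaussian and $\tau$ is independent of it, has mean one and is bounded away from zero. Indeed,
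$$f(z)=\sqrt{2/\pi}\;\e\left(\tau^{-1/2}e^{-z^2/(2\tau)}\right)$$
is entire and positive on the imaginary axis. The mixtures with $k^{-1}\leq\tau\leq k$ form a compact set. Hence one estimator recovers the coefficients and such an innovation law without knowing $k$, the orders or the law of the liquidity.

For the standardized Student law with $\nu>2$ degrees of freedom, $f(z)$ is proportional to $(\nu-2+z^2)^{-(\nu+1)/2}$. It satisfies (a) and (b), and it satisfies (c) unless $\psi_1=(\nu-2)\alpha_1$.

\subsubsection{Models that are not identifiable}

We finally show that neither the regular variation in (R1) nor condition (c) in (R2) can be removed. Below, the symbols $\Gamma_a$ denote independent gamma variables with shape $a$ and scale $1$.

\begin{prop}
\label{prop:counter}
Let $\theta>1$. Consider a model with symmetric innovations and $\sigma_0>0$ almost surely, of one of the following types:
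\begin{itemize}
\item[(i)] $p=0$, $q=1$ and $\epsilon_0^2=(\theta-1)/\Gamma_\theta$;
\item[(ii)] $p=q=1$, $\epsilon_0^2=2(\theta-1)\Gamma_{1/2}/\Gamma_\theta$ and $\beta_1=2(\theta-1)\alpha_1$.
\end{itemize}
For every $\theta'>\theta$ there is a model of the same type, with shape $\theta'$ and coefficient
$$\alpha_1'=\alpha_1\frac{\theta-1}{\theta'-1},$$
in which $X$ has the same law. Thus every value in $(0,\alpha_1]$ is compatible with the returns.
\end{prop}

In case (i) the recursion is that of one row of the log-gamma polymer \cite{Se}. Case (ii) has Student innovations, and Step 1 below is a conjugacy computation of the kind used for the local scale model \cite{Sh}. Step 3 follows the intertwining argument of \cite{RP}.

\begin{proof}
Let $k_\theta=\theta-1$ in case (i) and $k_\theta=2(\theta-1)$ in case (ii). Put $m=\theta'-\theta$, $c=k_\theta\alpha_1$, $S_t=k_\theta\sigma_t^2$ and $b_t=k_\theta B_t$. Then
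\begin{equation}
\label{scaled}
S_{t+1}=s_t+b_t,\qquad s_t=cY_t+\beta_1S_t,
\end{equation}
with $\beta_1=0$ in case (i) and $\beta_1=c$ in case (ii). We will add a hidden process $Z$ to $S$.

\textbf{Step 1: one observation.}
Fix $S>0$ and let $Z$ have the law $\mathsf{p}_S$ of $S\Gamma_m/\Gamma_\theta$, with density $c_1z^{m-1}S^\theta(S+z)^{-\theta-m}$. Given $Z$, let $Y=(S+Z)\epsilon'^2/k_{\theta'}$, where $\epsilon'$ has shape $\theta'$. Up to constants, the joint density of $(Y,Z)$ is, in the two cases,
$$S^\theta y^{-\theta-1}e^{-S/y}\cdot\frac{z^{m-1}e^{-z/y}}{y^m},\qquad
\frac{S^\theta y^{-1/2}}{(S+y)^{\theta+1/2}}\cdot\frac{z^{m-1}(S+y)^{\theta+1/2}}{(S+y+z)^{\theta+m+1/2}}.$$
Hence $Y$ has the law of $S\epsilon_0^2/k_\theta$. Given $Y$, the variable $cZ$ has the density $c_2x^{m-1}h(s,x)$, where $s=cY+\beta_1S$ and, respectively,
$$h(s,x)=s^{-m}e^{-x/s},\qquad h(s,x)=s^{\theta+1/2}(s+x)^{-\theta-m-1/2}.$$
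We denote this law by $\mathsf{q}_s$.

\textbf{Step 2: a transition that does not depend on $s$.}
We claim that for $0\leq b<d$ there is a positive measure $\nu_{b,d}$, supported by $[0,d]$ in case (ii), such that
\begin{equation}
\label{mixture}
(s+b)^\theta(s+d)^{-\theta-m}=\int h(s,x)\,\nu_{b,d}(dx),\qquad s>0.
\end{equation}
In case (i), this says that $(1+bz)^\theta(1+dz)^{-\theta-m}$ is a Laplace transform in $z=1/s$. It is the transform of the infinitely divisible law with L\'evy density $((\theta+m)e^{-x/d}-\theta e^{-x/b})/x\geq0$, where the second term is absent if $b=0$.

In case (ii), let $\mathcal{S}_\lambda$ be the cone of mixtures of the functions $(s+x)^{-\lambda}$, $0\leq x\leq d$. For a beta variable $\eta$ with parameters $\lambda,\lambda'$ we have
$$(s+x)^{-\lambda}(s+x')^{-\lambda'}=\e\left(s+\eta x+(1-\eta)x'\right)^{-\lambda-\lambda'},$$
and so $\mathcal{S}_\lambda\mathcal{S}_{\lambda'}\subset\mathcal{S}_{\lambda+\lambda'}$. It thus suffices to show that $\Phi^\theta\in\mathcal{S}_\theta$, where
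$$\Phi(s)=\frac{s+b}{s(s+d)}=\frac{u}{s}+\frac{v}{s+d},\qquad u=\frac bd,\quad v=1-u.$$
Clearly $\Phi\in\mathcal{S}_1$. For $1<\theta<2$,
$$\Phi(s)^\theta=\frac{u^\theta}{s^\theta}+\frac{v^\theta}{(s+d)^\theta}+\int_0^u\!\!\int_0^v\frac{\theta(\theta-1)\,dy\,dx}{s^{\theta-1}(s+d)^{\theta-1}\left(x(s+d)+ys\right)^{2-\theta}},$$
and every term belongs to $\mathcal{S}_\theta$. Multiplying by integer powers of $\Phi$ gives all $\theta>1$. This proves \eqref{mixture}, with measures that depend measurably on $(b,d)$.

Consider the measure $\Xi_b(dx,dz)=c_1z^{m-1}\nu_{b,b+z}(dx)\,dz$. By \eqref{mixture}, the $z$-marginal of $h(s,x)\Xi_b(dx,dz)$ is $\mathsf{p}_{s+b}$. In particular, $\int h(s,x)\,d\Xi_b=1$ for all $s$. By uniqueness of the Laplace and Stieltjes transforms, the $x$-marginal of $\Xi_b$ is $c_2x^{m-1}dx$. Disintegration now gives a Markov kernel $\mathsf{K}_b(x,dz)$, measurable in $b$, such that
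$$\mathsf{q}_s\mathsf{K}_b=\mathsf{p}_{s+b}\qquad\text{for all }s>0.$$
In case (ii) it can be chosen so that $x\leq b+z$.

\textbf{Step 3: the second model.}
Start at time $-n$ with $(B,S_{-n})$ distributed as in the given model. Draw $Z_{-n}$ from $\mathsf{p}_{S_{-n}}$, and then $Z_{t+1}$ from $\mathsf{K}_{b_t}(cZ_t,\cdot)$. Independently of all this, take i.i.d.\ innovations $\epsilon_t'$ with shape $\theta'$. Set
$$\sigma_t'^2=(S_t+Z_t)/k_{\theta'},\qquad X_t=\sigma_t'\epsilon_t',$$
and update $S$ by \eqref{scaled}. By Steps 1 and 2 and induction, $Z_t$ has the law $\mathsf{p}_{S_t}$ given $(B,S_{-n},X_{-n},\dots,X_{t-1})$. Hence $B$ and $(S_t,X_t)_{t\geq-n}$ have the same joint law as in the given model. In particular, the law of $(B,S_t,Z_t)$ is the initial law of the construction started at time $t$. The constructions for different $n$ are therefore consistent, and they define a stationary process on $\mathbb{Z}$. It satisfies
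$$\sigma_{t+1}'^2=B_t'+\alpha_1'X_t^2+\beta_1\sigma_t'^2,\qquad B_t'=\frac{b_t+Z_{t+1}-\beta_1Z_t}{k_{\theta'}}\geq0.$$
For every $n$, the variable $\epsilon_{t+1}'$ is independent of $B$, $(Z_s)_{s\geq-n}$ and $(\epsilon_s',\sigma_{s+1}')_{-n\leq s\leq t}$ jointly. Letting $n\to\infty$ gives the independence required of a model. Finally, $B_t'>0$ almost surely, since in case (ii) the factor $s^{-1/2}$ leaves $\nu_{b,d}$ without an atom at $d$.
\end{proof}

\begin{rem}
The proposition applies even when the given liquidity is constant. Since $B_0'\leq\sigma_1'^2$, the new liquidity has a finite moment of order $k\geq1$ whenever $X_0$ has one of order $2k$. For large $\theta$ and small $\alpha_1$ this holds with any prescribed $k$. Thus no moment condition of fixed order on the liquidity can replace the regularity of the innovations.
\end{rem}

\end{document}
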